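# Sharp Bounds on the Number of Colors for Probing with a Large Displacement: the $L_1$ Distance in 3D and the $L_2$ Distance in 4D

Claude

*Autonomous unpublished manuscript*

## Abstract

Probing estimates the trace of a matrix inverse displaced by $p$ lattice steps with one linear solve per color of a displaced distance-$k$ coloring. Switzer, Stathopoulos, Romero, Laeuchli and Orginos bounded the number of colors from below by a clique and from above by a greedy algorithm. They asked how far their counts can be reduced, and what happens for the $L_2$ distance. We answer these questions in two settings with large displacement.

On $\mathbb Z^3$ with the $L_1$ distance, if $p<k<2p$ and $k-p=2b-1$ is odd, the minimum number of colors is exactly
$$\min_{j=0,\dots,b}\ 2(b^2+j^2)(2p+b-j).$$
The leading asymptotics for even $k-p$ follow. The optimal color classes we construct are stacks of Pythagorean tilings, and in general their layers are not the densest possible.

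On $\mathbb Z^4$ with the $L_2$ distance, we determine the minimum within a factor $(1+k^{-1/2})^4$ whenever $\theta k\le p<k$. Here $\theta<1$ is an absolute constant that we do not compute. The coloring comes from a stretched $D_4$ lattice, and the lower bound uses the local form of Hales's theorem on sphere packings. Both lower bounds apply to all colorings, periodic or not.

## 1 Introduction

Disconnected diagrams in lattice quantum chromodynamics (LQCD) lead to traces $\mathrm{Tr}(PA^{-1})$, where $A$ is a sparse operator on a lattice and $P$ shifts the lattice by $p$ steps along one axis. These traces are approximated with Hutchinson's estimator [12], whose variance comes from the off-diagonal entries. Probing [15, 18] colors the nodes and restricts each noise vector to one color. This cancels every entry that joins two different colors, at the cost of one linear solve per color.

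Switzer et al. [17] observed that the large entries of $PA^{-1}$ join a node $x$ to nodes near $x\pm pe_1$. They therefore require $x$ to differ in color from all other nodes within distance $k$ of these two centers. For $p\ge k$ they reduce the problem to one dimension. For $p<k$ they give a clique lower bound and greedy colorings, which in four dimensions can differ by a factor of more than five. Their open problems include reducing the number of colors, and treating the $L_2$ distance, which better models the long range decay in LQCD.

Related work concerns $p=0$. The distance-$k$ chromatic number of the plane lattice is known [4], and is closely tied to the diamond tilings of Golomb and Welch [7]. Frommer, Schimmel and Schweitzer [6] analyze the error of probing. Papace et al. [14] use multiplier-based colorings that need far fewer colors than hierarchical probing. We know of no published improvement of the bounds of [17] for $0<p<k$.

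In this paper we give matching upper and lower bounds for large displacements. The underlying packing problem has a nonconvex forbidden region, and we show that stacks of flat layers solve it in the two settings of the abstract. The main question is which layer to use. A denser layer holds more nodes, but a layer with larger holes lets the next one come closer.

For the $L_1$ distance in three dimensions with $p<k<2p$, it can pay to open holes. Theorem 3.2 finds their best size and, for odd $k-p$, the exact chromatic number. For the $L_2$ distance in four dimensions with $p/k$ close enough to 1, it does not pay. Theorem 3.3 shows that face-centered cubic layers are optimal up to rounding.

Section 2 fixes notation and states the results we quote. Section 3 presents the colorings and the lower bounds, and Section 4 compares the counts with those of [17]. Section 5 lists what remains open.

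## 2 Background

### 2.1 Displaced Colorings

Let $1\le p<k$ be integers and $r\in\{1,2\}$. Distinct nodes $x,x'\in\mathbb Z^d$ are *adjacent* if
$$\min_{\pm}\|x-x'\pm pe_1\|_r\le k .$$
We write $\chi_r(d,p,k)$ for the chromatic number of this graph. It is nondecreasing in $k$, and $r=1$ is the case studied in [17]. A coloring of a torus whose sides all exceed $k+p$ lifts to $\mathbb Z^d$, so our lower bounds also hold on such tori.

For $d=3$ and $k-p=2b-1$, the clique bound of [17] reads
$$\chi_1(3,p,k)\ \ge\ 4pb^2+\tfrac23\, b(2b^2+1). \tag{1}$$

### 2.2 Sublattices and Densities

If a sublattice of index $m$ is an independent set, its cosets form an $m$-coloring. For lower bounds we use a standard converse. Call a set in $\mathbb R^d$ *periodic* if it is invariant under $M\mathbb Z^d$ for some $M>0$. If it has $N$ points per period, its *volume per point* is $M^d/N$.

**Lemma 2.1.** *If every nonempty periodic independent set has volume per point at least $V$, then $\chi_r(d,p,k)\ge V$.*

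Indeed, an $m$-coloring has a color with at least $n^d/m$ nodes in $\{1,\dots,n\}^d$. Repeating these nodes with period $n+k+p$ gives an independent set. Hence $V\le m(1+(k+p)/n)^d$ for all $n$.

### 2.3 Sphere Packings

This subsection is needed only for the $L_2$ distance. A *packing* is a set $Y\subset\mathbb R^3$ with mutual Euclidean distances at least 2. It is *saturated* if no point can be added.

Hales, building on work with Ferguson [3], attaches a *decomposition star* $D(y)$ to each point $y$ of a saturated packing. It records the relative positions of boundedly many nearby points, together with combinatorial labels. The stars belong to a compact space in which convergence implies convergence of the recorded positions.

**Theorem 2.2** (Hales [8, §1.1]; see also [11]). *There is a continuous function $\psi\ge0$ on the space of decomposition stars with the following properties.*

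1. *For every saturated packing $Y$ and balls $B_R$ of radius $R\to\infty$,*
$$\sum_{y\in Y\cap B_R}\psi(D(y))\le \operatorname{vol}B_R-4\sqrt2\,|Y\cap B_R|+O(R^2).$$
2. *If $\psi(D)=0$, then $D$ has twelve points at distance 2 from its center, in the face-centered cubic (FCC) or hexagonal close-packed (HCP) pattern.*

In the notation of [8], $\psi=(8\,pt-\sigma)/(4\delta_{oct})$. Part 1 is the negligibility of the correction term, and part 2 is the description of the maximizers of $\sigma$.

A nonempty packing with one of these two patterns around every point is a *close packing*, that is, a stack of hexagonal layers [9, §1.3] (see also [10]). Its Delaunay tiling consists of regular tetrahedra and octahedra of edge 2. Eight tetrahedra and six octahedra meet at each vertex.

## 3 Optimal Colorings for Large Displacements

We regard the first coordinate as height. The proofs for this section are in Appendix A.

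### 3.1 Coloring by Layers

Both constructions place each layer over the holes of the previous one, as in the laminated lattices of Conway and Sloane [1]. In part (a) we identify $\mathbb Z^2$ with $\mathbb Z[i]$.

**Theorem 3.1.**

*(a) Let $p<k<3p$ and $k-p=2b-1$. Let $j\in\{0,\dots,b\}$ and $L=2p+b-j$. The lattice*
$$\{(Ln,\ (b+ji)\zeta):\ n\in\mathbb Z,\ \zeta\in\mathbb Z[i],\ n+\operatorname{Re}\zeta+\operatorname{Im}\zeta\text{ even}\}$$
*is independent for the $L_1$ distance and has index $2(b^2+j^2)L$ in $\mathbb Z^3$.*

*(b) Let $p<k$ and*
$$a=\sqrt{(k^2+1-p^2)/2},\qquad c=\sqrt{(k^2+1+p^2)/2}. \tag{2}$$
*The lattice*
$$\{((p+\lceil c\rceil)z_1,\ \lceil a\rceil z_2,\ \lceil a\rceil z_3,\ \lceil a\rceil z_4):\ z\in\mathbb Z^4,\ z_1+z_2+z_3+z_4\text{ even}\}$$
*is independent for the $L_2$ distance and has index $2\lceil a\rceil^3(p+\lceil c\rceil)$ in $\mathbb Z^4$.*

In (a), draw diamonds of radius $b$ around the nodes of one layer and diamonds of radius $j$ around those of the next. Seen from above, they form the classical Pythagorean tiling by squares of two sizes. Holes of radius $j$ add $2j^2$ to the area per node and reduce the layer spacing by $j$.

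### 3.2 The $L_1$ Distance in Three Dimensions

For $k-p=2b-1$ put
$$f(p,k)=\min_{j=0,\dots,b}2(b^2+j^2)(2p+b-j).$$

**Theorem 3.2.** *If $p<k<2p$ and $k-p$ is odd, then $\chi_1(3,p,k)=f(p,k)$.*

If $p<k<2p$ and $k-p$ is even, monotonicity and Theorem 3.1(a) give $f(p,k-1)\le\chi_1(3,p,k)\le f(p,k+1)$. So for either parity, if $k\to\infty$ and $p/k\to\lambda\in(\frac12,1)$, then
$$\frac{\chi_1(3,p,k)}{k^3}\ \longrightarrow\ \frac14\min_{0\le s\le1-\lambda}\big((1-\lambda)^2+s^2\big)(1+3\lambda-s).$$

The lower bound must allow for layers that are tilted, stepped or incomplete. We attach a horizontal diamond to each node of a color class and measure the gaps between diamonds along vertical lines. A short gap forces either a hole in the next layer or a difference of heights within it. A difference of heights in turn forces a crack between diamonds. Lines through holes and cracks skip a layer, and an isoperimetric inequality shows that the volume lost in cracks outweighs any gain from uneven heights.

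### 3.3 The $L_2$ Distance in Four Dimensions

**Theorem 3.3.** *There is an absolute constant $\theta<1$ such that, for $\theta k\le p<k$ and with $a,c$ as in (2),*
$$2a^3(p+c)\ \le\ \chi_2(4,p,k)\ \le\ 2\lceil a\rceil^3(p+\lceil c\rceil).$$

Since $c\ge a\ge\sqrt k$, the two sides differ by a factor of at most $(1+k^{-1/2})^4$.

Here the layers are sphere packings in $\mathbb R^3$. Enlarging their holes costs volume to first order, whereas in Section 3.2 the cost was of second order.

To state this precisely, fix $n_0=216$. For a point $y$ of a packing $Y$, consider the following property of a number $\varepsilon\in(0,1]$:

> Every $z$ with $|z-y|\le2$ is within $\sqrt2+\varepsilon$ of a point of $Y$ that is joined to $y$ by a chain in $Y$ of at most $n_0$ steps, each of length at most $2+\varepsilon$.

Let $\varepsilon_Y(y)$ be the infimum of such $\varepsilon$, or 1 if there is none.

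**Lemma 3.4.** *There is an absolute constant $C_0$ such that every packing $Y\subset\mathbb R^3$ with period $M\ge2$ and $N$ points per period satisfies*
$$\sum_{y\in Y/M\mathbb Z^3}\varepsilon_Y(y)\le C_0\,(M^3-4\sqrt2\,N).$$

This auxiliary statement follows from Theorem 2.2 by separating defects from nearly perfect regions and using rigidity on the latter. That scheme is familiar from work on crystallization [5, 19]. It involves a compactness argument, which is why $\theta$ is not explicit.

## 4 Numbers of Colors

### 4.1 Comparison to the Clique Bound

| $(p,k)$ | Clique bound (1) | Layers without holes | $\chi_1(3,p,k)$ | Best $j$ |
|---|---|---|---|---|
| (7, 10) | 124 | 128 | 128 | 0 |
| (8, 13) | 326 | 342 | 342 | 0 |
| (10, 19) | 1170 | 1250 | 1248 | 1 |
| (40, 79) | 74680 | 80000 | 79184 | 2 |

*Table 1: Exact numbers of colors from Theorem 3.2.*

The choice $j=1$ beats $j=0$ exactly when $2p\le b^2-b$. Thus, at any fixed ratio $p/k\in(\frac12,1)$, holes are beneficial once $k$ is large.

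### 4.2 Comparison to Greedy Colorings

Layers also help for the $L_1$ distance on the $32^3\times64$ torus used in [17]. Consider the 512 colors
$$\big(x_1\bmod16,\ \ (x_1+x_2+4x_3+13x_4)\bmod 32\big).$$
On the 25 points of the $L_1$ ball of radius 2 in $\mathbb Z^3$, the form $x_2+4x_3+13x_4$ takes the distinct residues
$$0,\ \pm1,\dots,\pm6,\ \pm8,\ \pm9,\ \pm12,\dots,\pm15 .$$
So two nodes of equal color and equal height are at distance at least 5. Nodes of equal color whose heights differ by 16 also differ in another coordinate. All other height differences within a color are at least 32.

The coloring is therefore valid for $k=p+4$ and $p\le6$, and it descends to the torus. For $p=3,4,5,6$, the greedy counts in [17] are 866, 1254, 1556 and 1954. We do not claim that 512 is optimal, and we have not measured the resulting variance.

## 5 Conclusion

We have found the exact number of colors for displaced $L_1$ probing on $\mathbb Z^3$ when $p<k<2p$ and $k-p$ is odd. For $L_2$ probing on $\mathbb Z^4$ with $p/k$ close enough to 1, we have found it up to rounding. No visitation order or other coloring method can improve on these lower bounds. They concern colorings only, and do not limit other kinds of estimators.

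We have not determined the exact value for even $k-p$, an explicit $\theta$, or the optimum for the $L_1$ distance in four dimensions, where the layers are packings of octahedra. Small displacements will need other ideas. At $p=0$, for example, the lower bound in Theorem 3.3 would say that $D_4$ is a densest sphere packing in $\mathbb R^4$.

## Appendix A

### Proof for Theorem 3.1

In both parts the parity condition has index 2, and the stated index follows by taking a determinant.

(a) For each nonzero lattice vector we need
$$\big|L|n|-p\big|+\|(b+ji)\zeta\|_1\ge k+1=p+2b .$$

- If $n=0$, then $\zeta$ is a unit times $1+i$, or $|\zeta|\ge2$. The norm is $(b-j)+(b+j)=2b$ in the first case and at least $2b$ in the second.
- If $|n|=1$, then $\zeta$ is a unit or $|\zeta|>2$. The norm is at least $b+j$, and $L-p=p+b-j$.
- If $|n|\ge2$, then $L|n|-p\ge3p+2b-2j\ge p+2b$, because $j\le b\le p$.

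(b) We need the squared distances to $\pm pe_1$ to be at least $k^2+1$. For $z_1=0$, $|z_1|=1$ and $|z_1|\ge2$, they are at least $p^2+2a^2$, $c^2+a^2$ and $4c^2$, respectively. Each of these is at least $k^2+1$. $\square$

### Proof for Theorem 3.2

The upper bound is Theorem 3.1(a). For the lower bound, let $X$ be a nonempty periodic independent set. Use the coordinates
$$t=x_1/b,\qquad y=(x_2+x_3,\ x_2-x_3)/b .$$
In this proof $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm on $\mathbb R^2$, so $\|y\|=(|x_2|+|x_3|)/b$. Put $T=1+2p/b$. The hypothesis $k<2p$ says that $T\ge5$.

Distinct points of $X$ satisfy $\big||\Delta t|-p/b\big|+\|\Delta y\|\ge p/b+2$. Hence they satisfy at least one of
$$\text{(H)}\quad\|\Delta y\|\ge2+|\Delta t|,\qquad\qquad\text{(V)}\quad\|\Delta y\|+|\Delta t|\ge T+1 .$$

Let $F(h)=(1+h^2)(T-h)$ and $\Phi=\min_{j=0,\dots,b}F(j/b)$. Then $\Phi\le T$ and $f(p,k)=2b^3\Phi$. Suppose $X$ has period $M$ in the new coordinates, with $N$ points per period. The change of coordinates multiplies volumes by $2/b^3$, so by Lemma 2.1 it suffices to prove
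$$M^3\ge4\Phi N .$$

**Step 1: Vertical gaps.** For $u=(t_u,y_u)\in X$ let $Q_u=\{y:\|y-y_u\|<1\}$. If the squares of two distinct points meet, then (H) fails. So (V) holds and their heights differ by more than $T-1$.

For $y\in Q_u$, the *successor* of $u$ at $y$ is the lowest point $w$ above $u$ with $y\in Q_w$. It exists by periodicity. The gaps $t_w-t_u$ partition each vertical line that meets a square. Summing over one period gives
$$\sum_u\int_{Q_u}(t_w-t_u)\,dy\le M^3 .$$

We will define periodic weights $\omega_u^\pm$ on the squares $Q_u$ such that

- **(a)** $\omega_u^+(y)+\omega_w^-(y)\le2(t_w-t_u-T)$ whenever $w$ is the successor of $u$ at $y$;
- **(b)** $\int_{Q_u}\omega_u^\pm\ge4(\Phi-T)$.

On each line the successor map is a bijection. So (a) and (b) give $8N(\Phi-T)\le2(M^3-4TN)$, which is the desired inequality.

We define $\omega^+$ below. The weights $\omega^-$ are defined in the same way after the reflection $t\mapsto-t$.

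**Step 2: The next layer and the weights.** Translate $u$ to the origin and write $Q=Q_u$. Call $v\in X$ a *candidate* if $t_v>0$ and $Q_v$ meets $Q$. If every candidate has $t_v\ge T$, set $\omega_u^+=0$. Then (b) holds, and we say that $u$ has no hole.

Otherwise let $v_0$ be a lowest candidate, so that $T-1<t_{v_0}<T$. The *next layer* $\mathcal L$ consists of the candidates with $t_v<t_{v_0}+2$. Any two candidates have $\|\Delta y\|<4$. Since $T+1\ge6$, this has two consequences.

- Any two points of $\mathcal L$ fail (V) and so satisfy (H). In particular their squares are disjoint.
- A candidate $w\notin\mathcal L$ has $t_w>T+1$. The pair $v_0,w$ fails (H) and so satisfies (V).

For $v\in\mathcal L$ let $j_v=T-t_v$. By (V) for the pair $u,v$, we have $j_v\le\operatorname{dist}(0,Q_v)<1$. Define
$$g(y)=\max_{v\in\mathcal L}\big(j_v-\operatorname{dist}(y,Q_v)\big).$$
This function is 1-Lipschitz and $g(0)\le0$. If $y\in Q_v$ and $v'\in\mathcal L\setminus\{v\}$, then (H) gives $\operatorname{dist}(y,Q_{v'})\ge j_{v'}-j_v$. Therefore
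$$g(y)\le\|y\|,\qquad\text{and}\qquad g=j_v\ \text{ on }Q_v\quad(v\in\mathcal L). \tag{3}$$

Let $h=\min_{v\in\mathcal L}\operatorname{dist}(0,Q_v)$, attained at $v_*$. Then $h\in[0,1)$ is a multiple of $1/b$, $\|y_{v_*}\|\le1+h$, and $t_{v_*}\ge T-h$. Define the *hole* and the *cracks* by
$$B=\{y:\|y\|<h\},\qquad K=\{y\in Q:g(y)>h\}\setminus\bigcup_{v\in\mathcal L}Q_v .$$
These sets are disjoint by (3), and neither meets a square of $\mathcal L$. Call the hole *small* if $h\le\frac14$. In that case put
$$J=\max\Big(\{h\}\cup\{j_v:\ v\in\mathcal L,\ \operatorname{dist}(0,Q_v)\le\tfrac34\}\Big).$$
Finally set
$$\omega_u^+=\begin{cases}\eta&\text{on }B,\\ 2&\text{on }K,\\ -\max(g,h)&\text{elsewhere,}\end{cases}\qquad\quad \eta=\begin{cases}T-2J&\text{if }h\le\frac14,\\ T-1-3h&\text{if }\frac14<h\le\frac12,\\ T-3-h&\text{if }h>\frac12.\end{cases}$$

**Step 3: Proof of (a).** Keep $u$ at the origin and let $w$ be its successor at $y$. We first show that
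$$\omega_u^+(y)\le t_w-T\quad\text{unless $y$ lies in a small hole of $u$.} \tag{4}$$
This is clear if all candidates have height at least $T$. If $y\in Q_v$ with $v\in\mathcal L$, then $w=v$ and $t_w-T=-g(y)$, so (4) holds. In the remaining cases $w\notin\mathcal L$ and $t_w>T+1$. This settles the points outside $B\cup K$, where the weight is nonpositive.

*Case $y\in K$.* Some $v\in\mathcal L$ has $\operatorname{dist}(y,Q_v)<j_v<1$. Then $\|y_w-y_v\|<3$ and $t_w-t_v>1$, so (H) fails. By (V), $t_w>t_v+T-2>2T-3$. Hence $t_w-T>2$.

*Case $y\in B$.* Here $\|y_w\|<1+h$. Condition (V) for $v_0,w$ gives $t_w-t_{v_0}>T-2-h$. Thus $t_w-T>T-3-h$, which is (4) for $h>\frac12$.

Now let $h\le\frac12$. Either $v_*=v_0$ or (H) applies to them, so $t_{v_*}-t_{v_0}<1+h$. It follows that $t_w-t_{v_*}>T-3-2h\ge1$, while $\|y_w-y_{v_*}\|<2+2h\le3$. So (H) fails for $v_*,w$, and (V) gives
$$t_w-t_{v_*}\ \ge\ T-2h-\|y-y_w\|. \tag{5}$$
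Together with $t_{v_*}\ge T-h$, this yields $t_w-T\ge T-1-3h$. This completes the proof of (4).

If $y$ lies neither in a small upper hole of $u$ nor in a small lower hole of $w$, then (a) follows from (4) and its reflection. By symmetry we may therefore assume that $y$ lies in a small upper hole of $u$. Then $\omega_u^+(y)\le T-2h\le2t_{v_*}-T$. It remains to show that
$$\omega_w^-(y)\le2(t_w-t_{v_*})-T. \tag{6}$$
By (5), the right side is at least $T-1-2\|y-y_w\|$. Primes denote the parameters of the lower hole of $w$.

- If $y$ is not in a lower hole of $w$, then $\omega_w^-(y)\le2\le T-3$, and (6) holds.
- If $y$ is in that hole and $h'>\frac14$, then $\omega_w^-(y)\le T-1-2h'$ and $\|y-y_w\|<h'$. Again (6) holds.
- If $y$ is in that hole and $h'\le\frac14$, then $\|y_w-y_{v_*}\|<h'+2h+1\le\frac74$. So $v_*$ is a downward candidate of $w$, and its square is within $\frac34$ of $y_w$. If $v_*$ belongs to the next layer below $w$, then $t_w-t_{v_*}\ge T-J'$ by the definition of $J'$. If not, then $t_w-t_{v_*}>T+1$. In both cases the right side of (6) is at least $T-2J'=\omega_w^-(y)$.

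**Step 4: Cracks compensate for uneven heights.** Put $\varphi=\max(g-h,0)$ and $\Sigma=2|K|-\int_Q\varphi$. We claim that
$$\Sigma\ge0,\qquad\text{and}\qquad\Sigma\ge\tfrac12(J-h)\ \text{ if }h\le\tfrac14. \tag{7}$$
The argument combines elementary forms of the coarea formula [16] and the projection inequality [13].

For $\ell>h$ let $E_\ell=\{y\in Q:g(y)>\ell\}$. Rows and columns of $Q$ are its horizontal and vertical segments of length 2. Call one *full* if it lies in $E_\ell$, and *mixed* if it meets both $E_\ell$ and its complement. Let $m_1(\ell)$ and $m_2(\ell)$ be the measures of the sets of mixed rows and mixed columns.

Almost everywhere $|\partial_1\varphi|+|\partial_2\varphi|\le1$. By (3), the gradient vanishes almost everywhere on $Q\setminus K$. The variation of $\varphi$ along a row or column is at least the measure of the levels $\ell>h$ at which that row or column is mixed. Hence $|K|\ge\int_h^\infty(m_1+m_2)\,d\ell$, and
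$$\Sigma\ge\int_h^\infty S(\ell)\,d\ell,\qquad S(\ell)=2(m_1+m_2)-|E_\ell| .$$

Reflect the axes so that $y_{v_*}\in[0,1+h]^2$. Then $(h,1)^2\subset Q_{v_*}$. By (3), $E_\ell$ avoids this square and the half diagonal $\{(s,s):0\le s<1\}$. In particular $|E_\ell|\le4-(1-h)^2$.

- Suppose there are both a full row and a full column. Then every row and column through the half diagonal is mixed, so $m_1+m_2\ge2$ and $S\ge(1-h)^2$.
- Suppose there is a full column but no full row. Then all rows are mixed, so $m_1=2$ and $S\ge(1-h)^2$. The transposed case is the same.
- Suppose there is neither. Then every row that meets $E_\ell$ is mixed, so $|E_\ell|\le2m_1$ and $S\ge2m_2$.

Thus $S\ge0$ always. Now let $h\le\frac14$ and $h<\ell<J$. In the first two cases $S\ge\frac9{16}$. In the third, $E_\ell$ contains $Q_v\cap Q$ for some $v$ with $\|y_v\|\le\frac74$. This rectangle has sides at least $\frac14$, so $m_2\ge\frac14$ and $S\ge\frac12$. This proves (7).

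**Step 5: Proof of (b).** From the definition of the weight,
$$I:=\tfrac14\int_Q\omega_u^+\ \ge\ h^2\eta-h(1-h^2)+\tfrac14\Sigma .$$
We must show that $I\ge\Phi-T$. Recall that $\Phi-T\le0$.

*Case $h\le\frac14$.* By (7), $\frac14\Sigma\ge\frac18(J-h)\ge2h^2(J-h)$. Hence
$$I\ge h^2(T-2h)-h+h^3=F(h)-T\ge\Phi-T .$$

*Case $h>\frac12$.* Here $I\ge h\big((T-3)h-1\big)\ge0$.

*Case $\frac14<h\le\frac12$.* Here $I\ge\rho(h):=(T-1)h^2-2h^3-h$. The function $\rho$ increases on $[\frac14,\frac12]$. Also $\rho(\frac14)=(T-\frac{11}2)/16\ge-\frac1{32}$ and $\rho(\frac13)>0$. So we are done unless $T<\frac{11}2$ and $\frac14<h<\frac13$.

In that event $b\ge7$, because $h$ is a multiple of $1/b$. Hence some multiple $s$ of $1/b$ lies in $[\frac1{14},\frac17]$. On this interval the function $\frac{11}2s^2-s-s^3$ is convex, and it is below $-\frac1{32}$ at both ends. Therefore
$$\Phi-T\le F(s)-T=Ts^2-s-s^3<-\tfrac1{32}\le I. \qquad\square$$

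### Proof for Lemma 3.4

Put $\Delta(Y)=M^3-4\sqrt2N$. All sums and counts are per period, and $C$ denotes absolute constants. In Steps 1–3, $Y$ is saturated. Theorem 2.2 then gives $0\le\sum_y\psi(D(y))\le\Delta(Y)$.

**Step 1: Most points are regular.** Fix a sufficiently small absolute constant $\delta>0$. Call $y\in Y$ *regular* if there is a close packing $Z\ni y$ such that each point of $Z$ within distance 20 of $y$ is within $\delta$ of a point of $Y$.

There are absolute constants $\gamma,R>0$ such that $y$ is regular whenever $\psi<\gamma$ at all points within $R$ of $y$. To see this, suppose there are counterexamples with $\gamma\to0$ and $R\to\infty$. Center them at the origin and pass to a locally convergent subsequence. By compactness of the space of stars and part 2 of Theorem 2.2, every point of the limit packing has the FCC or HCP pattern. So the limit is a close packing. The origin is then regular for late terms of the sequence, a contradiction.

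At most $\Delta(Y)/\gamma$ points have $\psi\ge\gamma$. Hence at most $C\Delta(Y)$ points are irregular.

**Step 2: Distortion costs volume.** Near a regular point $y$, move the vertices of the Delaunay tiling of $Z$ to the nearby points of $Y$. All faces are triangles. So for small $\delta$ we obtain face-to-face convex tetrahedra and octahedra covering the ball of radius 12 about $y$. We call them *cells*. The ball contains no further point of $Y$, because $Z$ has covering radius $\sqrt2$.

Within the ball, the edges are the pairs of points of $Y$ at distance less than 2.1. The cells are the tetrahedral and octahedral subgraphs of this edge graph, since such a subgraph of $Z$ spans a regular solid with an empty circumsphere. Thus the cells do not depend on the choice of $y$ or $Z$. In particular, distinct cells that have a regular vertex have disjoint interiors.

For a cell $P$ let $\xi(P)=\sum_e(|e|-2)$, summed over its edges. Every term is nonnegative. The regular tetrahedron and octahedron are infinitesimally rigid [2], and each has $3\nu-6$ edges, where $\nu$ is its number of vertices. By the inverse function theorem, the edge lengths are smooth coordinates on nearby shapes modulo congruence.

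At the regular solid $P_0$ of edge 2, the partial derivatives of the volume are equal by symmetry and positive by scaling. So for small $\delta$ there is an absolute $\kappa>0$ with
$$\operatorname{vol}P\ge\operatorname{vol}P_0+\kappa\,\xi(P).$$
Moreover, the vertices of $P$ are within $C\xi(P)$ of those of a copy of $P_0$. Since $P_0$ has circumradius at most $\sqrt2$, every point of $P$ is within $\sqrt2+C\xi(P)$ of a vertex of $P$.

Now sum over the cells that have a regular vertex, and share each $\operatorname{vol}P_0$ equally among the vertices of its cell. Each regular point receives
$$\tfrac84\cdot\tfrac{2\sqrt2}3+\tfrac66\cdot\tfrac{8\sqrt2}3=4\sqrt2 .$$
Hence $M^3\ge4\sqrt2N_{\rm reg}+\kappa\sum_P\xi(P)$, where $N_{\rm reg}$ counts the regular points. With Step 1 this gives $\sum_P\xi(P)\le C\Delta(Y)$.

**Step 3: Chains.** Suppose all points within distance 5 of $y$ are regular, and let $|z-y|\le2$. The cells that meet the segment $[y,z]$ have all their vertices within 5 of $y$. There are at most $6^3=n_0$ such points. The edges of these cells connect $y$ to every vertex of a cell containing $z$.

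By Step 2, $\varepsilon_Y(y)\le C\sum\xi(P)$, where the sum is over the cells lying within 5 of $y$. Each cell occurs for boundedly many $y$. The remaining points $y$ number at most $C\Delta(Y)$, and each has $\varepsilon_Y(y)\le1$. This proves the lemma for saturated $Y$.

**Step 4: Saturation.** For general $Y$, add $s$ orbits of $M\mathbb Z^3$ to obtain a saturated packing $Y'$. Then $\Delta(Y)=\Delta(Y')+4\sqrt2s$ and $\Delta(Y')\ge0$. We have $\varepsilon_Y(y)=\varepsilon_{Y'}(y)$ unless an added point lies within $3n_0$ of $y$. Therefore
$$\sum_y\varepsilon_Y(y)\le C\Delta(Y')+Cs\le C_0\Delta(Y). \qquad\square$$

### Proof for Theorem 3.3

The upper bound is Theorem 3.1(b). For the lower bound, take a nonempty periodic independent set and scale it by $\sqrt2/a$. Call the result $X\subset\mathbb R\times\mathbb R^3$, with period $M\ge2$ and $N$ points per period. Put
$$q=\sqrt2\,p/a,\qquad H=q+\sqrt{q^2+2}.$$
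Then $H(H-2q)=2$ and $0<H-2q\le1/q$. Choosing $\theta$ close to 1 makes $q$ larger than any given absolute constant.

Squared distances in $\mathbb Z^4$ are integers, and $k^2+1=p^2+2a^2$. So distinct points of $X$ satisfy
$$|\Delta y|^2\ge4+|\Delta t|\,(2q-|\Delta t|). \tag{8}$$
Since $(a/\sqrt2)^4\cdot4\sqrt2H=2a^3(p+c)$, Lemma 2.1 reduces the theorem to the inequality $M^4\ge4\sqrt2HN$.

**Step 1: Slices.** By (8), distinct points with $|\Delta y|<2$ have $|\Delta t|>2q$. For $v\in X$ let
$$j_v=\max\Big(\{0\}\cup\{H-(t_v-t_u):\ u\in X,\ t_u<t_v,\ |y_u-y_v|<2\}\Big).$$
Then $j_v<H-2q\le1/q$. Let $I_v=(t_v-H+j_v,\ t_v]$. Distinct points with $|\Delta y|<2$ have disjoint intervals. So for each $\tau$, the set
$$Y_\tau=\{y_v:\ \tau\in I_v\}$$
is a periodic packing, and each of its points comes from a single $v$.

**Step 2: A short gap forces distortion in many slices.** Let $C_1=20n_0+4$. We claim that, for large $q$,
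$$\varepsilon_{Y_\tau}(y_v)\ge qj_v/C_1\qquad\text{for all }\tau\in[t_v-\tfrac32q,\ t_v-\tfrac12q]\subset I_v. \tag{9}$$
This is trivial if $j_v=0$ or if the left side is 1. Otherwise let $u$ attain $j_v$, and let $\varepsilon\le1$ have the property that defines $\varepsilon_{Y_\tau}(y_v)$. Apply that property with $z=y_u$. We obtain a chain $v=w_0,\dots,w_n$ in the slice, with $n\le n_0$ and $|y_{w_n}-y_u|\le\sqrt2+\varepsilon$.

Every point $w$ of the slice has $|t_w-t_v|\le\frac32q+\frac1q$. Suppose inductively that $|t_{w_i}-t_v|\le20i\varepsilon/q$. For large $q$, the next step of the chain then has $|\Delta t|\le\frac74q$. Now (8) gives
$$|\Delta t|\,q/4\le(2+\varepsilon)^2-4\le5\varepsilon,$$
which continues the induction. Hence $|t_{w_n}-t_v|\le20n_0\varepsilon/q$.

Let $s=t_{w_n}-t_u$. For large $q$ we have $s\ge q$. By (8),
$$s(s-2q)\ge4-(\sqrt2+\varepsilon)^2\ge2-4\varepsilon .$$
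Therefore $(H-s)(H+s-2q)=2-s(s-2q)\le4\varepsilon$. Since $H+s-2q\ge q$, we get $H-s\le4\varepsilon/q$. Thus
$$j_v=(H-s)+(t_{w_n}-t_v)\le C_1\varepsilon/q,$$
which proves (9).

**Step 3: Integration.** Apply Lemma 3.4 to $Y_\tau$ and integrate over $0\le\tau<M$. Each $v$ is present for a set of $\tau$ of length $H-j_v$, and (9) holds on a set of length $q$. Hence
$$\frac{q^2}{C_1}\sum_vj_v\ \le\ C_0\Big(M^4-4\sqrt2\sum_v(H-j_v)\Big).$$
Rearranging,
$$M^4-4\sqrt2HN\ \ge\ \Big(\frac{q^2}{C_0C_1}-4\sqrt2\Big)\sum_vj_v .$$
The right side is nonnegative once $q^2\ge4\sqrt2\,C_0C_1$. $\square$
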